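\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{A short proof of the Renault--Venel theorem on\\
long-term values in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a Markov Decision Process and a probability $\theta$ on the positive
integers, let $v_\theta$ be the value of the problem in which stage $t$ has
weight $\theta_t$. Renault and Venel proved that ``compact non expansive''
processes have a general uniform value: $v_\theta$ converges as
$I(\theta)=\sum_t|\theta_{t+1}-\theta_t|$ goes to $0$, and a single strategy is
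almost optimal for all $\theta$ with small $I(\theta)$. They also characterized
the limit through invariant measures. We give a short, self-contained proof of
these results. Existence follows from one separation argument in a Euclidean
space and a change of strategy at a random stage. It needs no distance between
probabilities, and holds whenever the family $(v_\theta)$ is precompact. We
recover the applications to partial observation and to repeated games with an
informed controller.
\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP) with finitely many states and actions, some
strategy is optimal for all sufficiently patient discounted evaluations
(Blackwell 1962). If the state is hidden, the natural state variable is the
belief of the decision maker, and it ranges over a simplex. For such partially
observed processes (POMDPs), Rosenberg, Solan and Vieille (2002) obtained
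strategies which are almost optimal for all long horizons, and Renault (2011)
allowed arbitrary sets of actions and signals.

Renault and Venel (2012) went from long horizons to arbitrary weights on the
stages with small total variation. Their main theorem gives the existence and a
characterization of the corresponding \emph{general uniform value}. It comes in
two versions, for standard MDPs and for Gambling Houses, which are theorems
\ref{thmMDP} and \ref{thmGH} below. For standard MDPs, they construct a distance
$d_*$ on probabilities over a simplex, establish a duality formula for it, and
deduce that the dynamics of the law of the state is non expansive. Limits of
plays can then be shadowed by true plays. This yields the limit value, and the
strategies come from a minmax theorem, a diagonal extraction and a second
shadowing.

To our knowledge this has remained the only proof of the full statement. Renault
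(2014) proved that the values converge as soon as they form a precompact family,
but did not obtain uniformly good strategies. Venel and Ziliotto (2016) found
pure strategies for Ces\`aro means, using measurable selections and a pathwise
ergodic theorem. For POMDPs in which all sets are finite, Venel and Ziliotto
(2021) treated history-dependent weights, building on the finite-memory theorem
of Chatterjee, Saona and Ziliotto (2022).

Our proof has two steps. Suppose first that the initial law $u$ satisfies
$\inf_\theta v_\theta(u)>c$. We show that the decision maker can earn more than
$c$ at the first stage while preserving this inequality, so he can earn more than
$c$ in expectation at \emph{every} stage. Next, we stop an almost optimal play
for a patient evaluation $\rho$ at a stage drawn according to $\rho$. The law of
the stopped state satisfies the inequality with $c$ close to $v_\rho$, and the
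first step applies from there. This produces the limit and the strategies
together. The distance $d_*$, its duality formula, the shadowing and the diagonal
extraction all disappear, and non expansiveness only serves to check that the
values are equicontinuous.

Several ingredients come from earlier work. Precompactness of a family of value
functions is the hypothesis of Renault (2011, 2014). A minmax theorem between
plays and weights on finitely many stages is used by Renault (2011) and by
Renault and Venel (2012, proposition 3.25); we apply the same idea to a single
move, in a form which can be iterated forever. Venel and Ziliotto (2016) also use
a strategy in two phases, with a switch at a deterministic stage near the support
of an invariant measure. In the characterization, the proof of minimality is that
of Renault and Venel (2012, proposition 3.24). Like theirs, our strategies are
randomized.

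Section \ref{secmain} contains the statements and their complete proofs. The
other two sections are complements. Section \ref{secappl} derives the
applications to POMDPs and repeated games. Section \ref{secdual} gives a direct
proof of the duality formula, which is no longer needed for the main theorem.

\section{Long-term values for MDPs with precompact value functions}
\label{secmain}

\subsection{Evaluations and plays}

For a set $Y$, let $\Delta_f(Y)$ be the set of probabilities on $Y$ with finite
support. We identify a point with its Dirac mass, and extend maps defined on $Y$
linearly to $\Delta_f(Y)$. If $Y$ is compact metric, $\Delta(Y)$ is the set of
Borel probabilities with the weak-* topology, and continuous functions on $Y$ are
extended to $\Delta(Y)$ by integration.

An MDP $\Psi=(X,A,q,g)$ consists of non empty sets $X$ of states and $A$ of
actions, a transition $q:X\times A\to\Delta_f(X)$ and a payoff
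$g:X\times A\to[0,1]$. At stage $t\geq1$, a strategy selects $a_t$ by a lottery
in $\Delta_f(A)$ depending on $(x_1,a_1,\dots,x_t)$. The payoff is $g(x_t,a_t)$,
and $x_{t+1}$ is drawn according to $q(x_t,a_t)$.

An \emph{evaluation} is a probability $\theta=(\theta_t)_{t\ge1}$ on the stages,
and its \emph{impatience} is $I(\theta)=\sum_{t\geq1}|\theta_{t+1}-\theta_t|$.
The $\theta$-payoff of a strategy is the expectation of
$\sum_t\theta_tg(x_t,a_t)$. Its supremum over strategies, when $x_1$ has law
$u\in\Delta_f(X)$, is denoted by $v_\theta(u)$. We have
\begin{equation}\label{eqcont}
\|v_\theta-v_{\theta'}\|_\infty\leq\|\theta-\theta'\|_1
\quad\text{and}\quad |I(\theta)-I(\theta')|\leq2\|\theta-\theta'\|_1,
\end{equation}
which will allow us to approximate evaluations by finitely supported ones.

\begin{defi}
The function $v^*:X\to[0,1]$ is the \emph{general uniform value} of $\Psi$ if for
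every $\eps>0$ there are $\eta>0$ and strategies $(\sigma(x))_{x\in X}$ with the
following property. Whenever $I(\theta)\leq\eta$ and $x\in X$, we have
$|v_\theta(x)-v^*(x)|\leq\eps$, and the $\theta$-payoff of $\sigma(x)$ from $x$
is at least $v^*(x)-\eps$.
\end{defi}

Payoffs only depend on the laws of the pairs $(x_t,a_t)$, so we work with these
laws. For $\xi\in\Delta_f(X\times A)$, let $\bar\xi$ be its marginal on $X$.

\begin{defi}
A \emph{play} at $u\in\Delta_f(X)$ is a sequence $\mu=(\mu_t)_{t\geq1}$ in
$\Delta_f(X\times A)$ such that $\bar\mu_1=u$ and $\bar\mu_{t+1}=q(\mu_t)$ for
all $t$. We put $\gamma_\theta(\mu)=\sum_t\theta_tg(\mu_t)$.
\end{defi}

Under any strategy, the laws of $(x_t,a_t)$ form a play. Conversely, by induction
on $t$, a play $\mu$ is generated by the Markov strategy which uses the
conditional law $\mu_t(\cdot\,|x)$ at stage $t$ in state $x$, and any action if
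$\bar\mu_t(x)=0$ (Derman and Strauch 1966). So $v_\theta(u)$ is the supremum of
$\gamma_\theta$ over the plays at $u$.

Let $u=\sum_s\rho_su_s$ be a finite convex combination. Then
\begin{equation}\label{eqmix}
\text{the plays at $u$ are the sums }\sum_s\rho_s\nu^s,
\text{ where $\nu^s$ is a play at $u_s$.}
\end{equation}
Indeed such a sum is a play by linearity, and a play at $u$ is decomposed by
running its Markov strategy from each $u_s$. In particular $v_\theta$ is affine
on $\Delta_f(X)$. Isolating the first stage of a play gives the recursive formula
\begin{equation}\label{eqrec}
v_\theta(u)=\sup_{\xi:\ \bar\xi=u}
\big(\theta_1g(\xi)+(1-\theta_1)\,v_{\theta^+}(q(\xi))\big),
\end{equation}
where $\theta^+_t=\theta_{t+1}/(1-\theta_1)$, and the last term is absent if
$\theta_1=1$. The expression to be maximized is affine in $\xi$, so at a state
$x$ it is enough to consider $\xi=(x,a)$ with $a\in A$.

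\subsection{The main results}

The following notion is that of Renault and Venel, written with sequences.

\begin{defi}
Let $X$ be compact metric. A couple $(u,y)\in\Delta(X)\times[0,1]$ is
\emph{invariant} if there is a sequence $(\xi^n)$ in $\Delta_f(X\times A)$ such
that $\bar\xi^n\to u$, $q(\xi^n)\to u$ and $g(\xi^n)\to y$.
\end{defi}

\begin{thm}\label{thmgen}
Let $\Psi=(X,A,q,g)$ be an MDP.

1) If the family $(v_\theta)_\theta$ of functions on $X$ is precompact for the
uniform norm, then $\Psi$ has a general uniform value $v^*$.

2) If $X$ is compact metric and $(v_\theta)_\theta$ is equicontinuous, then 1)
applies, and $v^*$ is the smallest affine continuous function
$w:\Delta(X)\to[0,1]$ such that
\begin{itemize}
\item[(i)] $w(x)\geq w(q(x,a))$ for all $x\in X$ and $a\in A$,
\item[(ii)] $w(u)\geq y$ for every invariant couple $(u,y)$.
\end{itemize}
\end{thm}

In 1), the convergence of the values is known from Renault (2014), and it will be
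reproved along the way. The hypothesis of 2) clearly holds when $X$ is finite. We
will check that it also holds in the two settings of Renault and Venel (2012,
theorems 3.19 and 3.9), which we now state.

For a finite set $K$ and $Y\subset\Delta(K)$, let $D(Y)$ be the set of functions
$f:Y\to\R$ such that
\[
\alpha f(x)-\beta f(y)\leq\|\alpha x-\beta y\|_1
\qquad\text{for all }x,y\in Y\text{ and }\alpha,\beta\geq0.
\]
These functions are $1$-Lipschitz, with values in $[-1,1]$. We write
$D_1=D(\Delta(K))$.

\begin{thm}[Renault and Venel]\label{thmMDP}
Let $\Psi=(X,A,q,g)$ be an MDP whose state space is a compact subset of
$\Delta(K)$. Assume that for all $x,y\in X$, $a\in A$, $f\in D_1$ and
$\alpha,\beta\geq0$,
\begin{align*}
|\alpha f(q(x,a))-\beta f(q(y,a))|&\leq\|\alpha x-\beta y\|_1,\\
|\alpha g(x,a)-\beta g(y,a)|&\leq\|\alpha x-\beta y\|_1.
\end{align*}
Then $\Psi$ has a general uniform value, which is the smallest affine continuous
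$w:\Delta(X)\to[0,1]$ satisfying (i) and (ii).
\end{thm}

A \emph{Gambling House} $(X,F,r)$ is given by non empty sets
$F(x)\subset\Delta_f(X)$, $x\in X$, and a payoff $r:X\to[0,1]$. For
$u\in\Delta_f(X)$, put $\hat F(u)=\sum_xu(x)\conv F(x)$. A mixed play at $x$ is a
sequence $(u_t)_{t\geq1}$ with $u_t\in\hat F(u_{t-1})$, where $u_0=x$, and its
$\theta$-payoff is $\sum_t\theta_tr(u_t)$. The general uniform value is defined
as above, with mixed plays in place of strategies. When $X$ is compact metric,
$R$ denotes the set of $u\in\Delta(X)$ such that $(u,u)$ lies in the closure of
the graph of $\hat F$, and $d_{KR}(u,u')$ is the supremum of $|f(u)-f(u')|$ over
the $1$-Lipschitz functions $f$ on $X$.

\begin{thm}[Renault and Venel]\label{thmGH}
Let $(X,F,r)$ be a Gambling House with $(X,d)$ compact metric and $r$ continuous.
Assume that for all $x,x'\in X$ and $u\in F(x)$, some $u'\in F(x')$ satisfies
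$d_{KR}(u,u')\leq d(x,x')$. Then there is a general uniform value. It is the
smallest affine continuous $w:\Delta(X)\to[0,1]$ such that $w(x)\geq w(u)$
whenever $u\in F(x)$, and $w\geq r$ on $R$.
\end{thm}

\subsection{Proof of theorem \ref{thmgen}: existence}

We begin with the usual bound on the cost of a delay.

\begin{lem}\label{lemshift}
For every evaluation $\theta$, every sequence $(y_t)$ in $[0,1]$ and every
integer $h\geq0$,
\[
\Big|\sum_t\theta_ty_{t+h}-\sum_t\theta_ty_t\Big|\leq h\,I(\theta).
\]
\end{lem}

\begin{proof}
It suffices to treat $h=1$. With $\theta_0=0$, the difference is
$\sum_{t\geq1}(\theta_{t-1}-\theta_t)y_t$. The coefficients have sum $0$, and
their absolute values have sum $\theta_1+I(\theta)\leq2I(\theta)$.
\end{proof}

Assume now that $(v_\theta)_\theta$ is precompact, and define for
$u\in\Delta_f(X)$
\[
W(u)=\inf_\theta v_\theta(u),
\]
where $\theta$ ranges over all evaluations, patient or not. Given $\eps>0$,
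precompactness and (\ref{eqcont}) provide finitely supported evaluations
$\theta^1,\dots,\theta^n$ such that every $v_\theta$ is within $\eps$ of some
$v_{\theta^i}$ on $X$. We call them an \emph{$\eps$-net}. Since the values are
affine,
\begin{equation}\label{eqnet}
W(u)\geq\min_{1\leq i\leq n}v_{\theta^i}(u)-\eps
\qquad\text{for all }u\in\Delta_f(X).
\end{equation}

\begin{lem}\label{lemkey}
If $W(u)>c$, there is a play $\nu$ at $u$ such that $g(\nu_t)>c$ for all $t$.
\end{lem}

\begin{proof}
It is enough to find $\xi$ with $\bar\xi=u$, $g(\xi)>c$ and $W(q(\xi))>c$: we
then put $\nu_1=\xi$ and repeat the construction at $q(\xi)$.

Choose $\eps>0$ such that $W(u)>c+\eps$, and an $\eps$-net
$\theta^1,\dots,\theta^n$. The set
\[
C=\big\{\big(g(\xi),v_{\theta^1}(q(\xi)),\dots,v_{\theta^n}(q(\xi))\big)
:\ \bar\xi=u\big\}\subset\R^{n+1}
\]
is convex, as an affine image of a convex set. If it meets the orthant
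$(c+\eps,\infty)^{n+1}$, we are done by (\ref{eqnet}). Otherwise a hyperplane
separates $C$ from the orthant, which gives a probability vector
$(\lambda_0,\dots,\lambda_n)$ such that
\[
\lambda_0g(\xi)+\sum_{i=1}^n\lambda_iv_{\theta^i}(q(\xi))\leq c+\eps
\qquad\text{whenever }\bar\xi=u.
\]
Define an evaluation $\theta$ by $\theta_1=\lambda_0$ and
$\theta_{t+1}=\sum_{i=1}^n\lambda_i\theta^i_t$. If $\mu$ is a play at $u$, then
$(\mu_2,\mu_3,\dots)$ is a play at $q(\mu_1)$, so
\[
\gamma_\theta(\mu)=\lambda_0g(\mu_1)
+\sum_{i=1}^n\lambda_i\gamma_{\theta^i}(\mu_2,\mu_3,\dots)\leq c+\eps.
\]
Hence $W(u)\leq v_\theta(u)\leq c+\eps$, a contradiction.
\end{proof}

It remains to reach a law at which $W$ is large. This may be impossible at a
fixed stage.

\begin{exa}
Let the state alternate between $0$ and $1$, with payoff equal to the state. Then
$W(u)=\min\{u(0),u(1)\}$. Starting from $0$, the function $W$ vanishes at the law
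of $x_t$ for each $t$. But if $s$ is drawn uniformly in $\{1,2\}$, its value at
the law of $x_s$ is $1/2$, which is the long-term value.
\end{exa}

\begin{pro}\label{proswitch}
For every $\eps>0$ there is $\eta>0$ with the following property. If $\rho$ is an
evaluation supported in $\{1,\dots,T\}$ with $I(\rho)\leq\eta$, then at every
state $x$ there is a play $\pi$ such that
\begin{equation}\label{eqswitch}
\gamma_\theta(\pi)\geq v_\rho(x)-3\eps-T\,I(\theta)
\qquad\text{for all evaluations }\theta.
\end{equation}
\end{pro}

\begin{proof}
Take an $\eps$-net, let $\{1,\dots,N\}$ contain the supports of its members, and
put $\eta=\eps/N$. Given $\rho$ and $x$, choose a play $\mu$ at $x$ with
$\gamma_\rho(\mu)>v_\rho(x)-\eps$. Let $u=\sum_{s=1}^T\rho_s\bar\mu_s$ be the law
of the state at a stage drawn according to $\rho$.

The sequence $\big(\sum_s\rho_s\mu_{s+t-1}\big)_{t\geq1}$ is a play at $u$. By
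lemma \ref{lemshift}, its payoff at each stage $t\leq N$ is at least
$\gamma_\rho(\mu)-NI(\rho)>v_\rho(x)-2\eps$. So (\ref{eqnet}) gives
$W(u)>v_\rho(x)-3\eps$. By lemma \ref{lemkey}, some play $\nu$ at $u$ pays more
than $v_\rho(x)-3\eps$ at every stage.

Using (\ref{eqmix}), write $\nu=\sum_s\rho_s\nu^s$ with $\nu^s$ a play at
$\bar\mu_s$. Switching from $\mu$ to $\nu^s$ at stage $s$ gives the following
plays at $x$:
\[
\pi^s=(\mu_1,\dots,\mu_{s-1},\nu^s_1,\nu^s_2,\dots),
\qquad \pi=\sum_{s=1}^T\rho_s\pi^s.
\]
By lemma \ref{lemshift} again,
$\gamma_\theta(\pi^s)\geq\gamma_\theta(\nu^s)-TI(\theta)$. Averaging over $s$, we
get $\gamma_\theta(\pi)\geq\gamma_\theta(\nu)-TI(\theta)$, which implies
(\ref{eqswitch}).
\end{proof}

\begin{proof}[Proof of part 1) of theorem \ref{thmgen}]
Let $\eps$ and $\eta$ be as in proposition \ref{proswitch}. For each $x$,
(\ref{eqswitch}) gives
\[
\liminf_{I(\theta)\to0}v_\theta(x)\geq v_\rho(x)-3\eps
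\]
for all finitely supported $\rho$ with $I(\rho)\leq\eta$, hence by (\ref{eqcont})
for all $\rho$ with $I(\rho)<\eta$. The lower and upper limits thus differ by at
most $3\eps$. As $\eps$ is arbitrary,
$v^*(x)=\lim_{I(\theta)\to0}v_\theta(x)$ exists. The convergence is uniform,
because every sequence of value functions has a uniformly convergent subsequence.

We can therefore fix a finitely supported $\rho$ with $I(\rho)\leq\eta$ and
$v_\rho\geq v^*-\eps$ on $X$. The corresponding $T$ does not depend on $x$. By
(\ref{eqswitch}), at each $x$ there is a play whose $\theta$-payoff is at least
$v^*(x)-5\eps$ whenever $I(\theta)\leq\eps/T$.
\end{proof}

\subsection{Proof of theorem \ref{thmgen}: characterization}

Assume that $X$ is compact metric and $(v_\theta)_\theta$ is equicontinuous. By
Ascoli's theorem part 1) applies. The uniform limit $v^*$ is continuous, so it
defines an affine continuous function from $\Delta(X)$ to $[0,1]$.

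\medskip
A) \emph{$v^*$ satisfies (i) and (ii).} Placing $(x,a)$ in front of a play at
$q(x,a)$ gives a play at $x$. So $v_\theta(x)\geq v_\theta(q(x,a))-I(\theta)$ by
lemma \ref{lemshift}, and (i) follows.

Let $(u,y)$ be invariant, with associated sequence $(\xi^n)$. Applying
(\ref{eqrec}) at $\bar\xi^n$ and letting $n$ go to infinity, we obtain
\[
v_\theta(u)\geq\theta_1y+(1-\theta_1)v_{\theta^+}(u).
\]
By induction on the last stage in the support, $v_\theta(u)\geq y$ for every
finitely supported $\theta$. Hence $v^*(u)\geq y$.

\medskip
B) \emph{$v^*$ is the smallest such function.} Let $w$ be affine, continuous and
satisfy (i) and (ii), and fix $x\in X$. For each $n$, choose a play $\mu^n$ at
$x$ which is $1/n$-optimal for the mean of the first $n$ payoffs, and put
$\xi^n=\frac1n\sum_{t=1}^n\mu^n_t$. Then
\[
g(\xi^n)\to v^*(x)\qquad\text{and}\qquad
q(\xi^n)-\bar\xi^n=\tfrac1n(\bar\mu^n_{n+1}-\bar\mu^n_1).
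\]
So if $u$ is a limit point of $(\bar\xi^n)$ in the compact set $\Delta(X)$, the
couple $(u,v^*(x))$ is invariant. By (i), $w(\bar\mu^n_t)$ is non increasing in
$t$, so that $w(x)\geq w(\bar\xi^n)$. With (ii), we conclude that
$w(x)\geq w(u)\geq v^*(x)$. The inequality $w\geq v^*$ extends from $X$ to
$\Delta(X)$, since both functions are affine and continuous. \qed

\subsection{Proof of theorem \ref{thmMDP}}

We show that every $v_\theta$ is $1$-Lipschitz, so that theorem \ref{thmgen}
applies.

First, each $f\in D(X)$ is the restriction of an element of $D_1$. Following
McShane (1934), put
\[
\tilde f(p)=\inf_{y\in X,\ \beta\geq0}\big(\beta f(y)+\|p-\beta y\|_1\big),
\qquad p\in\R^K.
\]
By definition of $D(X)$, we have $\tilde f(\alpha x)=\alpha f(x)$ for $x\in X$
and $\alpha\geq0$. The function $\tilde f$ is an infimum of $1$-Lipschitz
functions and is finite at $0$, so it is finite and $1$-Lipschitz. It is also
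positively homogeneous, hence its restriction to $\Delta(K)$ belongs to $D_1$.

The hypothesis therefore implies that for all $a\in A$ and $f\in D(X)$, the
functions $g(\cdot,a)$ and $f(q(\cdot,a))$ belong to $D(X)$. The set $D(X)$ is
convex and stable under pointwise suprema. By (\ref{eqrec}) and induction, it
contains $v_\theta$ for every finitely supported $\theta$, and then for every
$\theta$ by (\ref{eqcont}). \qed

\subsection{Proof of theorem \ref{thmGH}}

Consider the MDP whose actions are the selections $a$ of $F$, with $q(x,a)=a(x)$
and $g(x,a)=r(a(x))$. The couples $(\bar\xi,q(\xi))$ form the graph of $\hat F$,
and $g(\xi)=r(q(\xi))$. So the mixed plays at $x$ are the sequences
$(q(\mu_t))_t$ with $\mu$ a play at $x$, and the payoffs agree. Moreover the
invariant couples are the $(u,r(u))$ with $u\in R$. By theorem \ref{thmgen}, only
the equicontinuity of $(v_\theta)_\theta$ remains to be checked.

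If $f$ is $L$-Lipschitz on $X$, then so is $x\mapsto\sup_{u\in F(x)}f(u)$, by the
hypothesis on $F$. If $r$ is $L$-Lipschitz, it follows from (\ref{eqrec}),
induction and (\ref{eqcont}) that all the $v_\theta$ are $L$-Lipschitz. In
general $r$ is a uniform limit of Lipschitz functions $r':X\to[0,1]$, and
replacing $r$ by $r'$ changes each $v_\theta$ by at most $\|r-r'\|_\infty$. So
the family is equicontinuous. \qed

\section{Applications to hidden states and repeated games}\label{secappl}

We derive the two applications of Renault and Venel (2012, theorems 4.1 and 4.9)
by the same reductions as theirs. The first reduction is classical (see Rhenius
1974), and the second is due to Renault (2012).

Both use the following transition on beliefs. Let $K$ be a finite set, $A$ and
$S$ non empty sets, and $Q:K\times A\to\Delta_f(K\times S)$. Given
$p\in\Delta(K)$ and $a\in A$, draw $k$ according to $p$ and $(k',s)$ according to
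$Q(k,a)$. We denote by $q(p,a)\in\Delta_f(\Delta(K))$ the law of the posterior on
$k'$ given $s$.

\begin{lem}\label{lembelief}
The transition $q$ satisfies the hypothesis of theorem \ref{thmMDP}.
\end{lem}

\begin{proof}
Fix $a\in A$ and $f\in D_1$. The formula $\tilde f(\alpha p)=\alpha f(p)$ defines
a $1$-Lipschitz function on $\R^K_+$. For $z\in\R^K$, put
$L_sz=\sum_kz^kQ(k,a)(\cdot,s)\in\R^K$. The result follows from
$\alpha f(q(p,a))=\sum_s\tilde f(L_s(\alpha p))$ and
$\sum_s\|L_sz\|_1\leq\|z\|_1$.
\end{proof}

\subsection{POMDPs with a finite state space}

In a POMDP, the first state $k_1$ has law $p\in\Delta(K)$. At stage $t$ the
action $a_t$ yields a payoff $G(k_t,a_t)\in[0,1]$, and $(k_{t+1},s_t)$ is drawn
according to $Q(k_t,a_t)$. The decision maker only observes his actions and the
signals $s_t$, and he uses lotteries with finite support.

\begin{thm}
If $K$ is finite, the POMDP has a general uniform value, uniformly in the initial
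law $p$.
\end{thm}

\begin{proof}
Put $g(p,a)=\sum_kp^kG(k,a)$. By lemma \ref{lembelief}, theorem \ref{thmMDP}
applies to $\Psi=(\Delta(K),A,q,g)$. Let $p_t$ be the law of $k_t$ given the past
actions and signals. Under any strategy of the POMDP, the laws of $(p_t,a_t)$
form a play of $\Psi$ at the state $p$, with the same expected stage payoffs.
Conversely the decision maker can compute $p_t$, so he can follow any Markov
strategy of $\Psi$.
\end{proof}

\subsection{Repeated games with an informed controller}

Consider a zero-sum game with finite sets of states $K$, of actions $A_1,A_2$ and
of signals $S_1,S_2$. The triple $(k_1,c_1,d_1)\in K\times S_1\times S_2$ has a
given law. At stage $t$, player 1 observes $c_t$, player 2 observes $d_t$, and
they simultaneously choose $i_t\in A_1$ and $j_t\in A_2$. Player 1 earns
$G(k_t,i_t,j_t)\in[0,1]$, and the next triple is drawn according to
$P(k_t,i_t,j_t)$. Player 1 is an \emph{informed controller} if $(k_t,d_t)$ is
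almost surely a fixed function of $c_t$, and the marginal $\bar P(k,i)$ of
$P(k,i,j)$ on $K\times S_2$ does not depend on $j$.

\begin{thm}
If player 1 is an informed controller, the game has a general uniform value $v$.
That is, for every $\eps>0$ there are $\eta>0$ and strategies of players 1 and 2
which guarantee respectively $v-\eps$ and $v+\eps$ for all evaluations $\theta$
with $I(\theta)\leq\eta$.
\end{thm}

\begin{proof}
Take $A=\Delta(A_1)^K$, $S=S_2$, and
\[
Q(k,a)=\sum_ia^k(i)\bar P(k,i),\qquad
g(p,a)=\min_j\sum_{k,i}p^ka^k(i)G(k,i,j).
\]
The function $g(\cdot,a)$ is a minimum of linear forms with coefficients in
$[0,1]$. With lemma \ref{lembelief}, this shows that theorem \ref{thmMDP} applies
to $\Psi=(\Delta(K),A,q,g)$. Let $u$ be the law of the posterior $p_1$ on $k_1$
given $d_1$, and put $v=v^*(u)$.

\emph{Step 1: player 1 guarantees $v-\eps$.} By (\ref{eqmix}), some Markov
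strategy of $\Psi$ earns at least $v-\eps$ from $u$ for all $\theta$ with
$I(\theta)$ small. Player 1 runs it privately: he draws $a_t$ as prescribed at
$p_t$, draws $i_t$ according to $a_t^{k_t}$, and computes the posterior $p_{t+1}$
from $(p_t,a_t,d_{t+1})$. By Kuhn's theorem this amounts to a behavioral
strategy. As $\bar P$ does not depend on $j$, an induction shows that $p_t$ is
the law of $k_t$ given $(d_s,a_s,j_s)_{s\leq t}$, whatever player 2 does. So
$(p_t,a_t)$ has the same law as in $\Psi$, and the expected payoff at stage $t$
is at least the expectation of $g(p_t,a_t)$.

\emph{Step 2: player 1 cannot guarantee more than $v_\theta(u)$.} Given a
strategy of player 1, define a reply by induction on $t$. Write the law of
$(k_t,i_t)$ given $(d_1,\dots,d_t)$ as $p_t^ka_t^k(i)$, and let $j_t$ achieve the
minimum in $g(p_t,a_t)$. The laws of $(p_t,a_t)$ then form a play of $\Psi$ at
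$u$, with the same expected stage payoffs as in the game.

\emph{Step 3: player 2 guarantees $v+2\eps$.} Choose $n$ such that
$v_\theta(u)\leq v+\eps$ when $I(\theta)\leq2/n$, and divide the stages into
consecutive blocks $B_1,B_2,\dots$ of length $n$. By step 2 and the minmax
theorem for finite games, player 2 has a mixed strategy $\tau^m$ which keeps the
expected mean payoff on $B_m$ at most $v+\eps$. We view his pure strategies as
maps $(d_1,\dots,d_t)\mapsto j_t$. Let $\tau$ draw independently one pure
strategy from each $\tau^m$, and use the $m$-th one on $B_m$.

Whatever player 1 obtains on $B_m$ against $\tau$, he can also obtain against
$\tau^m$. Indeed, he can draw the first $m-1$ pure strategies himself and compute
the actions $j'_t$ they prescribe. At each stage $t$ before $B_m$, he then
replaces $c_{t+1}$ by a signal drawn from $P(k_t,i_t,j'_t)$ conditionally on
$(k_{t+1},d_{t+1})$. Since $\bar P$ does not depend on $j$, this reproduces the
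law of the states and actions on $B_m$.

So under $\tau$ the expected mean payoff on every block is at most $v+\eps$.
Replacing $\theta_t$ by the minimum of $\theta$ on the block of $t$ removes a
total weight of at most $nI(\theta)$. The $\theta$-payoff is thus at most
$v+\eps+nI(\theta)$, which is at most $v+2\eps$ when $I(\theta)\leq\eps/n$.
\end{proof}

\section{A direct proof of the duality formula}\label{secdual}

The distance of Renault and Venel is $d_*(u,v)=\sup_{f\in D_1}(f(u)-f(v))$. Their
duality formula (2012, theorem 2.18) is of independent interest, and it follows
from the finite-dimensional minmax theorem. The argument adapts the one used by
Gensbittel, P\k{e}ski and Renault (2022) for their distance between information
structures.

\begin{thm}[Renault and Venel]
Let $u,v\in\Delta_f(\Delta(K))$ have supports $U$ and $V$. Let $\mathcal M$ be
the set of couples $(\alpha,\beta)$ of non negative $U\times V$ matrices such
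that $\sum_y\alpha_{xy}=u(x)$ for all $x\in U$ and $\sum_x\beta_{xy}=v(y)$ for
all $y\in V$. Then
\[
d_*(u,v)=\min_{(\alpha,\beta)\in\mathcal M}\ \sum_{x\in U,\,y\in V}
\|\alpha_{xy}x-\beta_{xy}y\|_1.
\]
\end{thm}

\begin{proof}
For $f\in D_1$ and $(\alpha,\beta)\in\mathcal M$, we have
$f(u)-f(v)=\sum_{x,y}(\alpha_{xy}f(x)-\beta_{xy}f(y))$. This gives the inequality
$\leq$.

Conversely, write each norm as the maximum of
$\langle\ell_{xy},\alpha_{xy}x-\beta_{xy}y\rangle$ over $\ell_{xy}\in[-1,1]^K$.
By the minmax theorem for a bilinear function on two polytopes, there is a family
$(\ell_{xy})$ for which the right-hand side of the formula equals
\begin{multline*}
\min_{(\alpha,\beta)\in\mathcal M}\sum_{x,y}
\langle\ell_{xy},\alpha_{xy}x-\beta_{xy}y\rangle\\
=\sum_xu(x)\min_y\langle\ell_{xy},x\rangle
-\sum_yv(y)\max_x\langle\ell_{xy},y\rangle.
\end{multline*}
The function $f(p)=\max_{x\in U}\min_{y\in V}\langle\ell_{xy},p\rangle$ is
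positively homogeneous and $1$-Lipschitz on $\R^K$, so it defines an element of
$D_1$. It satisfies $f(x)\geq\min_y\langle\ell_{xy},x\rangle$ for $x\in U$, and
$f(y)\leq\max_x\langle\ell_{xy},y\rangle$ for $y\in V$. The quantity above is
therefore at most $f(u)-f(v)$.
\end{proof}

\section{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Blackwell, D. (1962): Discrete dynamic programming. Annals of Mathematical
Statistics, 33, 719--726.

Chatterjee, K., R. Saona and B. Ziliotto (2022): Finite-memory strategies in
POMDPs with long-run average objectives. Mathematics of Operations Research, 47,
100--119.

Derman, C. and R.E. Strauch (1966): A note on memoryless rules for controlling
sequential control processes. Annals of Mathematical Statistics, 37, 276--278.

Gensbittel, F., M. P\k{e}ski and J. Renault (2022): Value-based distance between
information structures. Theoretical Economics, 17. arXiv:2109.06656.

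McShane, E.J. (1934): Extension of range of functions. Bulletin of the American
Mathematical Society, 40, 837--842.

Renault, J. (2011): Uniform value in dynamic programming. Journal of the European
Mathematical Society, 13, 309--330.

Renault, J. (2012): The value of repeated games with an informed controller.
Mathematics of Operations Research, 37, 154--179.

Renault, J. (2014): General limit value in dynamic programming. Journal of
Dynamics and Games, 1. arXiv:1301.0451.

Renault, J. and X. Venel (2012): A distance for probability spaces, and long-term
values in Markov Decision Processes and Repeated Games. arXiv:1202.6259.
Statement numbers refer to this version. Published under a modified title in
Mathematics of Operations Research, 42 (2017), 349--376.

Rhenius, D. (1974): Incomplete information in Markovian decision models. Annals
of Statistics, 2, 1327--1334.

Rosenberg, D., E. Solan and N. Vieille (2002): Blackwell optimality in Markov
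decision processes with partial observation. Annals of Statistics, 30,
1178--1193.

Venel, X. and B. Ziliotto (2016): Strong uniform value in gambling houses and
partially observable Markov decision processes. SIAM Journal on Control and
Optimization, 54, 1983--2008. arXiv:1505.07495.

Venel, X. and B. Ziliotto (2021): History-dependent evaluations in partially
observable Markov decision process. SIAM Journal on Control and Optimization, 59.
arXiv:2004.08844.
\par}

\end{document}
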